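\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\nf}[1]{\Vert #1\Vert_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tU}{\widetilde U}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\tM}{\widetilde M}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tO}{\widetilde O}

\title{A Short Convergence Proof for ADMM Applied to Low-Rank Regularized
Convex-Non-Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the convergence theorem of El Guide, El Hachimi,
Jbilou, and Reichel for their low-rank convex-non-convex (LR-CNC) algorithm, an
instance of the alternating direction method of multipliers (ADMM). The non-convex
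update is a mirror descent step, and convergence follows by adding the one-step
inequality for mirror descent to the one for ADMM. With $a$ the degree of
non-convexity, $\lambda$ the fidelity weight, and $\beta_1,\beta_2$ the penalty
parameters, the proof needs only $\lambda>8a$, $\beta_1>2a$, and $\beta_2>0$. The
condition $\beta_1>2a$ is used in the original proof but is missing from the original
statement. An explicit cycle shows that the theorem is false without it.
\end{abstract}

\section{Introduction}\label{sec1}
Non-convex penalties are used in image segmentation and completion because they smooth
small variations and leave edges intact. In a Convex-Non-Convex (CNC) model, the
fidelity term outweighs the non-convexity of the penalty, so that the whole functional
is convex. The Alternating Direction Method of Multipliers (ADMM), however, treats the
two terms separately, and its convergence theory for convex terms does not apply
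directly.

Given an image $B\in\mathbb{R}^{n_1\times n_2}$ and a weight $\lambda>0$, El Guide et
al.\ \cite{EEJR} minimize
\begin{equation}\label{J}
J(U)=\frac{\lambda}{2}\nf{U-B}^2+R(DU)+\Vert U\Vert_*,\qquad
R(M)=\sum_{i=1}^{n_1}\sum_{j=1}^{n_2}\phi(\Vert M_{ij}\Vert_2).
\end{equation}
Here $\Vert\cdot\Vert_*$ is the nuclear norm, $\nf{\cdot}$ is the Frobenius norm with
inner product $\ip{\cdot}{\cdot}$, and $M$ is an array with entries
$M_{ij}\in\mathbb{R}^2$. The discrete gradient is
$(DU)_{ij}=[U_{i,j+1}-U_{ij},\,U_{i+1,j}-U_{ij}]^T$, with periodic indices. Each of its
two components is a cyclic shift minus the identity, so
\begin{equation}\label{D}
\nf{DU}^2\le 8\nf{U}^2 .
\end{equation}
The penalty, due to Chan et al.\ \cite{CNC}, has parameters $a>0$ and $0<T<T_2$:
\[
\phi(t)=\begin{cases}
a(T_2-T)t^2/(2T), & 0\le t<T,\\
-at^2/2+aT_2t-aTT_2/2, & T\le t<T_2,\\
aT_2(T_2-T)/2, & t\ge T_2.
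\end{cases}
\]

The LR-CNC algorithm of \cite{EEJR} is ADMM for \eqref{J} with two penalty parameters
$\beta_1$ and $\beta_2$. The main result of that paper, \cite[Theorem 3.15]{EEJR},
assumes that the augmented Lagrangian has a saddle point and that
\begin{equation}\label{old}
\begin{gathered}
\lambda>9a,\qquad
\beta_1>\max\Big\{\frac{a}{\rho_1-1},\frac{2a\rho_1}{(\rho_1-1)^2}\Big\},\\
0<\beta_2<\min\Big\{\frac{\rho_2(\lambda-8a)}{\rho_2-1},
\frac{2\rho_2(\lambda-8a)}{(\rho_2-1)^2}\Big\},
\end{gathered}
\end{equation}
where $\rho_1>1$ and $\rho_2>3$. It concludes that the primal iterates converge to the
primal part of the saddle point. The proof follows the analysis by Chan et al.\
\cite{CNC} of the model without the nuclear norm. It takes three appendices and
involves ten further auxiliary constants. It also uses the inequality $\beta_1>2a$; see
\cite[Appendix A]{EEJR}. This inequality follows from \eqref{old} only when
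$\rho_1\le(3+\sqrt5)/2$, a range that includes the value $\rho_1=2.5$ used in all
computations in \cite{EEJR}. We will see that the statement is false for every larger
$\rho_1$, so $\beta_1>2a$ has to be read as one of its hypotheses.

Several authors have studied splitting methods with a weakly convex term. Zhang and Shen
\cite{ZS} analyze ADMM for the sum of a strongly and a weakly convex function, and Bartz
et al.\ \cite{BCP} adapt the penalty parameters to the two convexity constants. Mei et
al.\ \cite{MKLA} obtain subsequential convergence when no linear operator is present.
For a primal-dual hybrid gradient method, M\"ollenhoff et al.\ \cite{MSMC} identify
twice the weak convexity constant as the critical step size. They also exhibit an
oscillation in the null space of the adjoint operator, and our counterexample uses the
same mechanism.

Both tools in our proof are classical, and both are derived below. The first is the
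quadratic energy that comes from viewing ADMM as Douglas--Rachford splitting; see
\cite{EB,LM}. The second is the one-step estimate for mirror descent \cite{BT}, which
rests on the three-point identity of Chen and Teboulle \cite{CT}. Lyapunov functions
that combine quadratic and Bregman terms have been used by Nilsson et al.\ \cite{NAG}
and Santamaria \cite{Sa} for Douglas--Rachford splitting with unequal step sizes in the
monotone setting. Our observation is that the mirror descent estimate cancels exactly
the term that non-convexity introduces into the quadratic energy.

This note thus provides (i) a self-contained convergence proof that consists of two
inequalities and has no auxiliary constants, (ii) a stronger theorem, with $\lambda>8a$,
no upper bound on $\beta_2$, and no saddle point assumption, and (iii) a counterexample
for each $\beta_1\in(a,2a]$.

Section \ref{sec2} recalls the algorithm and its optimality conditions, and Section
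\ref{sec3} proves convergence. The counterexample is the subject of Section \ref{sec4},
and Section \ref{sec5} concludes the note.

\section{The solution method}\label{sec2}
This section defines the iteration and the points with which the iterates will be
compared. The convergence proof uses only the following properties of $R$.

\begin{lemma}\label{lem}
The function $R$ is continuously differentiable, and $R+\frac a2\nf{\cdot}^2$ is convex.
\end{lemma}

\begin{proof}
On the three intervals in the definition of $\phi$, the continuous function
$\psi(t)=\phi(t)+at^2/2$ has the derivatives $aT_2t/T$, $aT_2$, and $at$. Thus $\psi'$
is continuous, nonnegative, and nondecreasing, and $x\mapsto\psi(\Vert x\Vert_2)$ is
convex. This map is continuously differentiable, also at the origin, near which it is a
multiple of $\Vert x\Vert_2^2$. Now sum over the pixels.
\end{proof}

With the constraints $M=DU$ and $Z=U$, the augmented Lagrangian for \eqref{J} is
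\begin{align*}
L(U,Z,M,Q,O)={}&\frac\lambda2\nf{U-B}^2+R(M)+\Vert Z\Vert_*
+\ip{DU-M}{Q}+\frac{\beta_1}{2}\nf{DU-M}^2\\
&+\ip{U-Z}{O}+\frac{\beta_2}{2}\nf{U-Z}^2 .
\end{align*}
Starting from arbitrary $Z^0,M^0,Q^0,O^0$, the LR-CNC algorithm computes\footnote{This
is the Lagrangian, and these are the exact updates, analyzed in \cite[Section 3 and
appendices]{EEJR}. Some formulas in \cite[Section 2]{EEJR} differ from them by
misprints, for instance in the sign of $\ip{U-Z}{O}$.}
\begin{equation}\label{alg}
\begin{aligned}
U^{k+1}&=\arg\min_U L(U,Z^k,M^k,Q^k,O^k),\\
Z^{k+1}&=\arg\min_Z L(U^{k+1},Z,M^k,Q^k,O^k),\\
M^{k+1}&=\arg\min_M L(U^{k+1},Z^{k+1},M,Q^k,O^k),\\
Q^{k+1}&=Q^k+\beta_1(DU^{k+1}-M^{k+1}),\\
O^{k+1}&=O^k+\beta_2(U^{k+1}-Z^{k+1}).
\end{aligned}
\end{equation}
We always take $\beta_2>0$ and $\beta_1>a$. The latter is the range in which the
$M$-subproblem is strongly convex and the formula for its solution in
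\cite[Section 2.3]{EEJR} is well defined.

\subsection{Optimality conditions for the subproblems}
Introduce the residuals
\[
V^k=DU^{k+1}-M^k,\qquad W^k=U^{k+1}-Z^k .
\]
By Lemma \ref{lem}, all three subproblems are strongly convex, so their solutions are
characterized by the first-order conditions. Hence \eqref{alg} is equivalent to
\begin{gather}
\lambda(U^{k+1}-B)+D^T(Q^k+\beta_1V^k)+O^k+\beta_2W^k=0,\label{optU}\\
Q^{k+1}=\nabla R(M^{k+1}),\qquad O^{k+1}\in\partial\Vert Z^{k+1}\Vert_*,\label{optMZ}\\
\begin{aligned}
Q^{k+1}+\beta_1M^{k+1}&=Q^k+\beta_1M^k+\beta_1V^k,\\
O^{k+1}+\beta_2Z^{k+1}&=O^k+\beta_2Z^k+\beta_2W^k,
\end{aligned}\label{mult}
\end{gather}
where \eqref{mult} restates the two multiplier updates.

\subsection{Stationary points}
We call $(U^*,Z^*,M^*,Q^*,O^*)$ \emph{stationary} if
\begin{equation}\label{kkt}
\begin{gathered}
Z^*=U^*,\qquad M^*=DU^*,\qquad Q^*=\nabla R(M^*),\qquad
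O^*\in\partial\Vert Z^*\Vert_*,\\
\lambda(U^*-B)+D^TQ^*+O^*=0 .
\end{gathered}
\end{equation}
Every saddle point of $L$ is stationary: maximality in $(Q,O)$ forces the first two
relations, and minimality in $M$, $Z$, and $U$ then gives the other three. Moreover,
stationary points always exist. Indeed, $J$ is continuous and coercive, so it has a
minimizer. Since $J$ is the sum of a continuously differentiable function and the
nuclear norm, every minimizer $U^*$ satisfies
$-\lambda(U^*-B)-D^T\nabla R(DU^*)\in\partial\Vert U^*\Vert_*$, and so extends to a
solution of \eqref{kkt}.

\section{Convergence analysis}\label{sec3}
In this section we prove two one-step inequalities and add them. Fix a stationary point
and let a tilde denote the deviation from it, so that $\tU^k=U^k-U^*$, $\tM^k=M^k-M^*$,
and so on. Then
\begin{equation}\label{err}
D\tU^{k+1}=\tM^k+V^k,\qquad \tU^{k+1}=\tZ^k+W^k .
\end{equation}
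The first inequality concerns the Douglas--Rachford energy
\[
S_k=\frac1{\beta_1}\nf{\tQ^k+\beta_1\tM^k}^2+\frac1{\beta_2}\nf{\tO^k+\beta_2\tZ^k}^2 .
\]

\begin{proposition}\label{propS}
For $k\ge1$,
\[
S_{k+1}-S_k\le 2a\nf{\tM^k}^2-2\lambda\nf{\tU^{k+1}}^2
-\beta_1\nf{V^k}^2-\beta_2\nf{W^k}^2 .
\]
\end{proposition}

\begin{proof}
By \eqref{mult} and \eqref{err}, the two terms of $S_k$ change by
\begin{align*}
2\ip{\tQ^k+\beta_1\tM^k}{V^k}+\beta_1\nf{V^k}^2
&=2\ip{\tQ^k+\beta_1V^k}{D\tU^{k+1}}-2\ip{\tQ^k}{\tM^k}-\beta_1\nf{V^k}^2,\\
2\ip{\tO^k+\beta_2\tZ^k}{W^k}+\beta_2\nf{W^k}^2
&=2\ip{\tO^k+\beta_2W^k}{\tU^{k+1}}-2\ip{\tO^k}{\tZ^k}-\beta_2\nf{W^k}^2 .
\end{align*}
Subtracting the last equation of \eqref{kkt} from \eqref{optU} shows that the first
terms on the right add up to $-2\lambda\nf{\tU^{k+1}}^2$. Subdifferentials of convex
functions are monotone, so \eqref{optMZ}, \eqref{kkt}, and Lemma \ref{lem} give
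$\ip{\tQ^k}{\tM^k}\ge-a\nf{\tM^k}^2$ and $\ip{\tO^k}{\tZ^k}\ge0$.
\end{proof}

Only the term $2a\nf{\tM^k}^2$ has the wrong sign. Absorbing it into the other terms by
means of \eqref{D} and \eqref{err} would require $\beta_1>2a\lambda/(\lambda-8a)$, which
is about $18a$ when $\lambda$ is close to $9a$. We cancel it instead with a Bregman
distance. Let
\[
h(M)=\nf{M}^2+\frac{2}{\beta_1}R(M),\qquad
d(X,Y)=h(X)-h(Y)-\ip{\nabla h(Y)}{X-Y},
\]
and put $P_k=d(M^*,M^k)$.

\begin{proposition}\label{propP}
Let $\beta_1\ge2a$ and $k\ge1$. Then $P_k\ge0$ and
\[
P_{k+1}-P_k\le\nf{D\tU^{k+1}}^2-\nf{\tM^k}^2+\nf{V^k}^2 .
\]
\end{proposition}

\begin{proof}
Since $a/\beta_1\le\frac12$, Lemma \ref{lem} shows that $h-\frac12\nf{\cdot}^2$ is
convex. Therefore $d(X,Y)\ge\frac12\nf{X-Y}^2$, and in particular $P_k\ge0$. By
\eqref{optMZ} we have $\nabla h(M^k)=\frac2{\beta_1}(Q^k+\beta_1M^k)$, so the first
equation of \eqref{mult} is the mirror descent step
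\[
\nabla h(M^{k+1})=\nabla h(M^k)+2V^k .
\]
With $\Delta=M^{k+1}-M^k$, the definition of $d$ now gives
\begin{align*}
P_{k+1}-P_k&=\ip{\nabla h(M^{k+1})-\nabla h(M^k)}{\tM^{k+1}}-d(M^{k+1},M^k)\\
&\le2\ip{V^k}{\tM^k}+2\ip{V^k}{\Delta}-\tfrac12\nf{\Delta}^2\\
&\le2\ip{V^k}{\tM^k}+2\nf{V^k}^2 .
\end{align*}
By \eqref{err}, the last line equals the asserted bound.
\end{proof}

\begin{theorem}\label{main}
Let $\lambda>8a$, $\beta_1>2a$, and $\beta_2>0$. Let $(U^*,Z^*,M^*,Q^*,O^*)$ be any
stationary point, for instance any saddle point of $L$. Then, for all initial values,
the iterates \eqref{alg} satisfy
\[
U^k\to U^*,\qquad Z^k\to Z^*,\qquad DU^k\to DU^*=M^*,\qquad M^k\to M^*,
\]
and $U^*$ is the unique minimizer of $J$.
\end{theorem}

\begin{proof}
Let $E_k=S_k+2aP_k\ge0$. Propositions \ref{propS} and \ref{propP} and the bound
\eqref{D} give, for $k\ge1$,
\begin{equation}\label{descent}
2(\lambda-8a)\nf{\tU^{k+1}}^2+(\beta_1-2a)\nf{V^k}^2+\beta_2\nf{W^k}^2\le E_k-E_{k+1}.
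\end{equation}
The sum of the left-hand sides over $k\ge1$ is at most $E_1$. Hence $\tU^k$, $V^k$, and
$W^k$ tend to zero, and by \eqref{err} so do $\tM^k$ and $\tZ^k$. This proves the four
limits. The iterates do not depend on the chosen stationary point, so all stationary
points have the same first component $U^*$. Since $J$ has a minimizer and each minimizer
extends to a stationary point, $U^*$ is the only one.
\end{proof}

Theorem \ref{main} contains every case of \cite[Theorem 3.15]{EEJR} in which
$\beta_1>2a$. The next section, which is not needed for the proof, treats the remaining
values of $\beta_1$.

\section{A counterexample}\label{sec4}
For $\beta_1\le2a$, the algorithm can cycle on an image of vertical stripes.

\begin{proposition}\label{cycle}
Let $n_2$ be even, $a<\beta_1\le2a$, and $\lambda,\beta_2>0$. There are an image $B$ and
initial values for which $M^k$ alternates between two distinct arrays, while $U^k$ and
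$Z^k$ equal a fixed matrix $\bar U$. If $\beta_1<2a$, then $\bar U$ does not minimize
$J$. Moreover, $L$ has a saddle point whenever
\begin{equation}\label{sad}
\frac8\lambda+\frac1{\beta_1}\le\frac1a .
\end{equation}
\end{proposition}

The verification is carried out in Appendix \ref{appA}.

Given $\beta_1\in(a,2a]$, both \eqref{old} and \eqref{sad} hold when $\lambda$ and
$\rho_1$ are large and $\beta_2$ is small. Thus no such $\beta_1$ can be admitted in the
convergence theorem, even under the other hypotheses of \cite{EEJR}. In particular,
\eqref{old} admits $\beta_1=2a$ as soon as $\rho_1>(3+\sqrt5)/2$.

For a numerical instance, take $a=T=\beta_2=1$, $T_2=4$, $\beta_1=3/2$, and
$\lambda=25$. These values satisfy \eqref{sad}, and they satisfy \eqref{old} with
$\rho_1=\rho_2=4$. Let
\[
N=\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad
B=\tfrac{41}{25}N,\qquad Z^0=\tfrac32N,\qquad O^0=\tfrac12N .
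\]
Let the horizontal components of $M^0$ and $Q^0$ have both rows equal to $[-1,\,5]$ and
$[-3,\,0]$, respectively, and let their vertical components vanish. Then the rows of the
horizontal component of $M^k$ alternate between $[-1,\,5]$ and $[-5,\,1]$, and
$U^k=Z^k=\frac32N$ for all $k\ge1$. The minimizer of $J$ is $\frac{65}{42}N$, so all
four limits in the theorem fail.

\section{Conclusion}\label{sec5}
The convergence of the LR-CNC algorithm follows from the descent inequality
\eqref{descent}, which is a weighted sum of a Douglas--Rachford estimate and a mirror
descent estimate. The positivity of its three coefficients accounts for the three
hypotheses $\lambda>8a$, $\beta_1>2a$, and $\beta_2>0$. The penalty parameters can
therefore be chosen independently of $\lambda$ and of each other, and the bound on
$\beta_1$ cannot be lowered.

\begin{thebibliography}{99}

\bibitem{BCP}
S. Bartz, R. Campoy, H. M. Phan, An adaptive alternating direction method of
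multipliers, arXiv:2103.07159 (2021).

\bibitem{BT}
A. Beck, M. Teboulle, Mirror descent and nonlinear projected subgradient methods for
convex optimization, Operations Research Letters, 31, 167--175 (2003).

\bibitem{CNC}
R. Chan, A. Lanza, S. Morigi, F. Sgallari, Convex non-convex image segmentation,
Numerische Mathematik, 138, 635--680 (2018).

\bibitem{CT}
G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm
using Bregman functions, SIAM Journal on Optimization, 3, 538--543 (1993).

\bibitem{EB}
J. Eckstein, D. P. Bertsekas, On the Douglas--Rachford splitting method and the proximal
point algorithm for maximal monotone operators, Mathematical Programming, 55, 293--318
(1992).

\bibitem{EEJR}
M. El Guide, A. El Hachimi, K. Jbilou, L. Reichel, Low-rank regularized
convex-non-convex problems for image segmentation or completion, arXiv:2508.21765
(2025).

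\bibitem{LM}
P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators,
SIAM Journal on Numerical Analysis, 16, 964--979 (1979).

\bibitem{MKLA}
S. Mei, C. Ke, Y. Lou, M. Ahn, ADMM and linearized ADMM for weakly convex minimization,
arXiv:2609.12167 (2026).

\bibitem{MSMC}
T. M\"ollenhoff, E. Strekalovskiy, M. Moeller, D. Cremers, The primal-dual hybrid
gradient method for semiconvex splittings, SIAM Journal on Imaging Sciences, 8, 827--857
(2015); arXiv:1407.1723.

\bibitem{NAG}
M. Nilsson, A. \AA kerman, P. Giselsson, Extending Douglas--Rachford splitting for
convex optimization, arXiv:2511.19637 (2025).

\bibitem{Sa}
M. Santamaria, Sharp convergence of extended Douglas--Rachford splitting with variable
relaxation, arXiv:2611.29137 (2026).

\bibitem{ZS}
T. Zhang, Z. Shen, A fundamental proof of convergence of alternating direction method of
multipliers for weakly convex optimization, Journal of Inequalities and Applications
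(2019), doi:10.1186/s13660-019-2080-0.

\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{cycle}}\label{appA}
Put $e=a(T_2-T)/\beta_1$. The assumption $a<\beta_1\le2a$ means that
$T+e<T_2\le T+2e$. Consequently,
\begin{equation}\label{slopes}
\phi'(T)=\beta_1e,\qquad\phi'(T+e)=(\beta_1-a)e,\qquad\phi'(T+2e)=0 .
\end{equation}
Define the arrays $A_{ij}=[(-1)^j,0]^T$ and $C_{ij}=[1,0]^T$. Periodic differences sum
to zero, so $D^TC=0$. Let $\bar U_{ij}=\frac12(-1)^{j+1}(T+e)$, so that
$D\bar U=(T+e)A$. Choose $\bar O\in\partial\Vert\bar U\Vert_*$ and set
\[
B=\bar U+\frac1\lambda\Big(\frac{\beta_1e}{2}D^TA+\bar O\Big).
\]
We claim that the sequence given by $U^k=Z^k=\bar U$, $O^k=\bar O$, and
\[
M^k=(T+e)A+(-1)^keC,\qquad Q^k=\frac{\beta_1e}{2}\big(A-(-1)^kC\big)
\]
satisfies \eqref{optU}--\eqref{mult}, and hence is generated by \eqref{alg}. Here
$V^k=-(-1)^keC$ and $W^k=0$. Equation \eqref{optU} follows from $D^TC=0$ and the choice
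of $B$. The equations \eqref{mult} hold because $Q^{k+1}-Q^k=-\beta_1V^k$ and
$M^{k+1}-M^k=2V^k$. Finally,
\[
(M^k_{ij},Q^k_{ij})=\begin{cases}
\big((T+2e)A_{ij},\,0\big), & j+k\text{ even},\\
\big(TA_{ij},\,\beta_1eA_{ij}\big), & j+k\text{ odd},
\end{cases}
\]
so \eqref{slopes} gives $Q^k=\nabla R(M^k)$. Together with the choice of $\bar O$, this
is \eqref{optMZ}.

From $\ip{\bar O}{\bar U}=\Vert\bar U\Vert_*$ and \eqref{slopes} we obtain
\[
\frac{d}{dt}J(t\bar U)\Big|_{t=1}
=\Big\langle\nabla R(D\bar U)-\frac{\beta_1e}{2}A,\;D\bar U\Big\rangle
=n_1n_2\,e\,(T+e)\Big(\frac{\beta_1}{2}-a\Big).
\]
This is nonzero when $\beta_1<2a$, and then $\bar U$ is not a minimizer.

Now assume \eqref{sad}. By \eqref{D} and the Cauchy--Schwarz inequality,
\[
a\nf{M}^2\le a\big(\sqrt8\,\nf{U}+\nf{DU-M}\big)^2
\le\lambda\nf{U}^2+\beta_1\nf{DU-M}^2 .
\]
The quadratic form $\frac\lambda2\nf{U}^2+\frac{\beta_1}2\nf{DU-M}^2-\frac a2\nf{M}^2$
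is therefore nonnegative, and hence convex. For fixed multipliers, $L$ is the sum of
this form, of the convex functions $R(M)+\frac a2\nf{M}^2$ and
$\Vert Z\Vert_*+\frac{\beta_2}2\nf{U-Z}^2$, and of an affine function. Thus $L$ is
jointly convex in $(U,Z,M)$. At a stationary point, \eqref{kkt} says that zero is a
subgradient of $L$ with respect to $(U,Z,M)$ and that $L(U^*,Z^*,M^*,\cdot,\cdot)$ is
constant. Every stationary point is therefore a saddle point, and one exists by Section
\ref{sec2}. \qed

\end{document}
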